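# Optimal Task Offloading with Firm Deadlines in Correlated Environments: Exact Structure, Hardness and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station buffers tasks with deadlines of at most $N$ slots. It can offload them at unit cost $C_o$ whenever a relay is present, and it pays $C_p>C_o$ for each task that expires within a horizon $T$. Under independent single arrivals, services and relay visits, Doan et al. related the optimal decisions at "adjacent" states. We allow batch arrivals, batch service and visits with any finitely supported exogenous joint law, and we prove a sharp comparison between any two initial states along the whole optimal trajectory. We then characterize the optimal offloading rules of this class exactly, as finite min–max functions of the cumulative task counts. The converse part uses correlated batch service. In the original independent model, with parameters written in binary, we show that computing an optimal decision is #P-hard. Under the Exponential Time Hypothesis, the optimal cost there cannot be computed in time $2^{o(N)}$ times a polynomial. Finally, for fixed $\varepsilon$ and fixed $C_p/C_o$, and given a conditional simulator, we construct a randomized policy whose expected cost is within a factor $1+\varepsilon$ of the optimum and whose running time is polynomial in $N$ and $T$.

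## I. Introduction

In Mobile Edge Computing, a server near the users executes their tasks and passes its surplus to a more powerful remote server. The link to that server may be available only intermittently. If tasks have firm deadlines, the edge server must then choose between paying to offload a task now and keeping it at the risk of expiration. A survey of the area is given in [1].

### A. Motivation and Related Works

In [2], Doan, Araujo, Kranakis, Lambadaris and Viniotis formulate this choice as a Dynamic Programming (DP) problem. Their Theorem 1 states that deleting the most imminent task lowers the optimal number of offloaded tasks by one, unless that number is zero. Their Theorem 2 deduces that one should offload until a non-offloading state is reached. The extended version [3] treats the same model. These results compare two states only when one is obtained from the other by deleting most imminent tasks, and the resulting DP still has exponentially many states in $N$.

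The closest structural results elsewhere concern perishable inventory. In [4], Li and Yu use multimodularity to obtain monotone clearance policies with bounded sensitivity. In [5], Chen, Pang and Pan obtain related results through $L^\natural$-convexity. The first-slot case of our Theorem 1 is the analogue of these statements for the present model.

In [6] and [7], #P-hardness is proved for stochastic scheduling on parallel machines and for online stochastic matching. The reduction in [7] reads information from the slope of the optimal value, and so does one of ours. In [8] and [9], stochastic gradient methods are evaluated recursively, without building the scenario tree. For online packing, this gives an additive error $\varepsilon T$ [8]. Such an error can far exceed the optimal cost of an offloading system in which losses are rare.

### B. Model Novelty and Main Contributions

We keep the costs and the order of events of [2], and we remove its assumptions of independence, stationarity, single arrivals and single services. Our contributions are the following.

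- Theorem 1 compares the optimal policy from any two initial states, at every slot and on every sample path.
- Theorem 2 determines exactly which functions are optimal offloading rules in the general model. It contains Theorems 1 and 2 of [2]. It also shows that every property shared by all such rules follows from three explicit conditions.
- Theorem 3 shows that exact solution is hard already in the model of [2], with parameters written in binary. Optimal decisions are #P-hard. Under the Exponential Time Hypothesis (ETH), the DP computes the optimal cost in a time that is best possible up to the base of the exponential.
- Theorem 4 attains relative error $\varepsilon$ in polynomial time in the general model, for fixed $\varepsilon$ and $C_p/C_o$ and given a conditional simulator. It uses the recursion of [8], [9]. The new step that makes the error relative is Lemma 3.

Several tools are classical: interval conditions for deadline scheduling [10], lattice comparison of minimizers [11], min–max representations of monotone translation-equivariant functions [12], rounding by a common random shift [13], and the multiplicative update of [14].

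Sections II and III give the model and the DP equation, and Section IV reformulates the problem. Section V contains the structural and hardness results. Section VI describes the approximate policy, Section VII gives an example, and Section VIII concludes. The proofs are in Sections IX–XI.

## II. System Model

A base station operates in slots $0,\dots,T-1$. Its state is $\mathbf s=(n_1,\dots,n_N)\in\mathbb Z_+^N$, where $n_i$ counts the buffered tasks with deadline $i$. We write
$$x_i(\mathbf s)=n_1+\dots+n_i,\qquad \mathbf x(\mathbf s)=(x_1(\mathbf s),\dots,x_N(\mathbf s)),\qquad |\mathbf s|=x_N(\mathbf s).$$
Removing the $L$ most imminent tasks, or all tasks if there are fewer, gives the state $\bar{\mathbf s}_L$. Thus $x_i(\bar{\mathbf s}_L)=(x_i(\mathbf s)-L)^+$. The state with a single task, of deadline $j$, is denoted by $\mathbf a_j$.

Each slot has four events.

1. **Offloading.** If the relay, called the autonomous mobile agent (AMA), is present, any number of most imminent tasks may be offloaded at cost $C_o>0$ each. We call such a slot a *visit*.
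2. **Deadline shifting.** Each remaining task with deadline 1 expires at cost $C_p>C_o$. The other deadlines decrease by one.
3. **Arrivals.** A finite batch of tasks with deadlines in $\{1,\dots,N\}$ arrives.
4. **Local processing.** The most imminent tasks are processed at no cost, up to a random capacity in $\mathbb Z_+\cup\{\infty\}$.

*Stage* $t$ consists of events 3 and 4 of slot $t-1$, followed by events 1 and 2 of slot $t$. Let $D_t$ be the processing capacity in stage $t$, with $D_0=0$.

The variable $\xi_0$ records whether slot 0 is a visit. For $t\ge1$, the variable $\xi_t$ records the arrivals, the capacity and the presence of the AMA in stage $t$, together with any side information. The decision in slot $t$ may depend on the *history* $h_t=(\xi_0,\dots,\xi_t)$.

The law of $(\xi_0,\dots,\xi_{T-1})$ is the *environment*. We assume only that it has finite support and does not depend on the initial state or on the decisions. Histories of probability zero are ignored.

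The *basic model* is the special case studied in [2]. In each slot, the AMA is present with probability $p_u$. One task with deadline $k$ arrives with probability $p_k$, and none arrives with probability $p_0$. The capacity is 1 with probability $\mu$ and 0 otherwise. All these draws are independent.

## III. Dynamic Programming Formulation

Let $\mathbf s^+$ be the state that follows $\mathbf s$ when $L$ tasks are offloaded. With $V_T=0$, the DP equation is
$$Q_t(\mathbf s,L\mid h_t)=C_oL+C_p(n_1-L)^++\mathbb E\big[V_{t+1}(\mathbf s^+\mid h_{t+1})\,\big|\,h_t\big],$$
$$V_t(\mathbf s\mid h_t)=\min_L Q_t(\mathbf s,L\mid h_t).\tag{1}$$
Here $0\le L\le|\mathbf s|$ at a visit, and $L=0$ otherwise. The minimum expected total cost is $J_T(\mathbf s)=\mathbb E\,V_0(\mathbf s\mid h_0)$. Dividing by $T$ gives the time-average cost.

**Definition 1.** The policy $\pi^*$ always selects the smallest minimizer in (1). Given that slot 0 is a visit, we write $Q(\mathbf s,L)$ for $Q_0(\mathbf s,L\mid h_0)$ and $L^*(\mathbf s)$ for the decision of $\pi^*$. The function $L^*$ is the *optimal offloading rule*. A state is *non-offloading* if $L^*(\mathbf s)=0$.

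Conditioning on a history gives another environment. Statements about $L^*$ therefore apply at every visit.

## IV. Reduction to a Covering Program

Each task has a *window* of stages in which it can be processed or offloaded. The window is $[0,i-1]$ for an initial task with deadline $i$. It is $[t,t+k-1]$ for a task that arrives in stage $t$ with deadline $k$. The right endpoint is the *due date*, the stage at whose end the task expires.

For an integer interval $I\subseteq[0,T-1]$ and a vector $u\in\mathbb R_+^T$, put
$$e(I)=\#\{\text{tasks whose window lies in }I\}-\sum_{t\in I}D_t,\qquad u(I)=\sum_{t\in I}u_t .$$
Define
$$\Lambda_t(u)=\max_{\mathcal I}\sum_{I\in\mathcal I}\big(e(I)-u(I)\big),\tag{2}$$
where $\mathcal I$ ranges over families of disjoint subintervals of $[0,t]$, including the empty family. We set $\Lambda_{-1}=0$ and $\Lambda=\Lambda_{T-1}$.

**Lemma 1.** *Let $u$ be an integer vector. Suppose that in each slot $r$ the $u_r$ most imminent tasks are offloaded, or all tasks if there are fewer. Then exactly $\Lambda_t(u)$ tasks expire in slots $0,\dots,t$.*

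*Proof:* See Appendix X-A.

We now regard an expiration as a removal bought at the higher price. Let $c_t=C_o$ at visits and $c_t=C_p$ otherwise. Consider real processes $U$ in which $U_t$ is a function of $h_t$, and the program
$$\begin{aligned}\text{minimize}\quad&\mathbb E\sum_{t=0}^{T-1}c_t(U_t-U_{t-1})\\ \text{subject to}\quad&0=U_{-1}\le U_0\le\dots\le U_{T-1},\\ &U_b-U_{a-1}\ge e([a,b])\qquad(0\le a\le b<T).\end{aligned}\tag{3}$$
The constraints must hold on every path. Let $U^{\mathbf s}_t$ be the number of tasks that are offloaded or expire in slots $0,\dots,t$ under $\pi^*$, started from $\mathbf s$.

**Lemma 2.**

1. *Let $U$ be feasible for (3), and let $\theta$ be an independent uniform variable on $[0,1)$. Offloading up to $\lfloor U_t+\theta\rfloor-\lfloor U_{t-1}+\theta\rfloor$ tasks at each visit $t$, as in Lemma 1, has expected cost at most the objective value of $U$.*
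2. *The value of (3) is $J_T(\mathbf s)$, and $U^{\mathbf s}$ is its pointwise least integer optimal solution. Under an optimal policy, no task expires at a visit.*

*Proof:* See Appendix X-B.

## V. Properties of the Optimal Policy

### A. Comparison of Arbitrary States

For vectors $\mathbf x$ and $\mathbf z$, where $\mathbf z$ may have infinite entries, let
$$\Delta(\mathbf x,\mathbf z)=\max_{1\le i\le N}(x_i-z_i)^+ .$$

**Theorem 1.** *In every environment, for all states $\mathbf s,\mathbf s'$, all slots $t$ and all sample paths,*
$$U_t^{\mathbf s}-U_t^{\mathbf s'}\le\Delta\big(\mathbf x(\mathbf s),\mathbf x(\mathbf s')\big).\tag{4}$$
*In particular, $L^*(\mathbf s)-L^*(\mathbf s')\le\Delta(\mathbf x(\mathbf s),\mathbf x(\mathbf s'))$.*

*Proof:* See Appendix IX-A.

For instance, every state satisfies
$$L^*(\mathbf s)\le L^*(\mathbf s+\mathbf a_N)\le\dots\le L^*(\mathbf s+\mathbf a_1)\le L^*(\mathbf s)+1.$$
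Adjacency in [2] covers the addition of $\mathbf a_j$ only when no task of $\mathbf s$ has a deadline below $j$.

### B. Characterization of Optimal Offloading Rules

**Definition 2.** A *staircase* is a vector $\mathbf z\in(\mathbb Z_+\cup\{\infty\})^N$ with $0=z_1\le z_2\le\dots\le z_N$.

**Theorem 2.** *Fix $N$ and $0<C_o<C_p$. For $f:\mathbb Z_+^N\to\mathbb Z_+$, the following are equivalent.*

*(a) The function $f$ is the optimal offloading rule for some horizon and some environment.*

*(b) The function $f$ satisfies, for all states $\mathbf s,\mathbf s'$:*

- *boundary conditions: $f(\mathbf 0)=0$ and $f(\mathbf s)\ge n_1$;*
- *adjacency: $f(\bar{\mathbf s}_1)=(f(\mathbf s)-1)^+$;*
- *monotonicity: $f(\mathbf s)\le f(\mathbf s')$ whenever $\mathbf x(\mathbf s)\le\mathbf x(\mathbf s')$.*

*(c) For some finite nonempty set $\mathcal Z$ of staircases,*
$$f(\mathbf s)=\min_{\mathbf z\in\mathcal Z}\ \max_{1\le i\le N}\,(n_1+\dots+n_i-z_i)^+ .\tag{5}$$

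*Proof:* See Appendix IX-B.

The adjacency condition is Theorem 1 of [2], and iterating it gives Theorem 2 of [2]. Formula (5) holds in the basic model as a special case. The implication from (c) to (a) uses correlated batch service, and we do not claim it within the basic model.

The bound (4) is sharp. If $\mathbf s'$ has no task with deadline 1, the choice $\mathcal Z=\{\mathbf x(\mathbf s')\}$ gives equality at $t=0$ for every $\mathbf s$.

**Example 1.** Let $N=3$, and let $f(\mathbf s)$ be the least $L$ such that $\bar{\mathbf s}_L\in\{\mathbf 0,(0,1,0)\}$. This rule satisfies the conclusions of both theorems of [2]. However, $f(0,0,1)=1>0=f(0,1,0)$ violates monotonicity. So $f$ is not the optimal offloading rule of any environment.

### C. Computational Load of an Exact Solution

In the basic model, a state reachable from $\mathbf s$ consists of some $\bar{\mathbf s}_L$ and at most $N$ later arrivals. Hence (1) needs at most $(|\mathbf s|+1)4^N$ states per slot. To obtain lower bounds, we use the following instances.

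**Definition 3.** A *test instance* is a basic model with $N=T>n\ge1$, $\mu=1$, $p_0=0$, $p_u>0$, $C_p=1$ and $C_o=1-\tau$, where $0<\tau\le\frac12$. Its initial state is $\mathbf s=n\,\mathbf a_{n+1}$.

The task arriving in stage $r\in\{1,\dots,T-1\}$ has window $[r,r+k_r]$. We call $k_r$ its *lead*. The leads are independent, with $\Pr(k_r=k)=p_{k+1}$ for $0\le k<T$. Put
$$P_t=\#\{1\le r\le t:\ r+k_r>t\},\qquad M_t=\max_{n\le b\le t}(n-P_b)^+,\qquad M=M_{T-1},$$
with $M_t=0$ for $t<n$. Further, let
$$\sigma=\Pr(M=0),\qquad \sigma_{t,j}=\Pr(M<j\mid k_1,\dots,k_t),$$
$$G(\tau)=\mathbb E\sum_{t=0}^{T-1}\ \sum_{M_{t-1}<j\le n}(\tau-\sigma_{t,j})^+ .$$

**Proposition 1.** *In a test instance:*

1. *$L^*(\mathbf s)=0$ if $\sigma>\tau+nTp_u$, and $L^*(\mathbf s)\ge1$ if $\sigma<\tau-nTp_u$.*
2. *$\big|J_T(\mathbf s)-\mathbb EM+p_uG(\tau)\big|\le2T^3p_u^2$.*

*Proof:* See Appendix XI.

**Theorem 3.** *Consider the basic model with rational parameters written in binary. The following hold even for test instances.*

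1. *Computing $L^*(\mathbf s)$ is #P-hard under polynomial-time Turing reductions.*
2. *Unless ETH fails, no algorithm computes $J_T(\mathbf s)$ exactly in time $2^{o(N)}$ times a polynomial in the input length.*

*Proof:* See Appendix IX-C.

The reductions use exponentially small probabilities and cost differences. They therefore leave room for approximation.

## VI. Near-Optimal Offloading Policy

Assume access to a *conditional simulator*, which takes a history and draws a complete path conditioned on it. For $0<\varepsilon\le1$, set
$$\rho=C_p/C_o,\qquad m=\lceil3\rho/\varepsilon\rceil,\qquad K=\lceil m^2(1+\ln m)\rceil .$$

A *plan* $u$ assigns a nonnegative number to each history, and assigns zero to histories that do not end in a visit. Along a path we write $u_t=u(h_t)$. Its cost is the convex function
$$\Phi(u)=\mathbb E\Big[C_o\sum_tu_t+C_p\Lambda(u)\Big].$$
For a visit $t$, let $t^+$ be the next visit, or $T$ if there is none. Let $\ell_t$ be the number of tasks that would expire in slots $t,\dots,t^+-1$ if nothing were ever offloaded.

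The policy defines random plans $u^1,\dots,u^K$. Below, $h$ is a history ending in a visit $t$. Different histories and rounds use independent draws. Each value is computed only when it is first needed, and is then stored.

**Step 1.** Draw $m$ paths given $h$, and let $\kappa(h)$ be the largest value of $\ell_t$ among them. Set $u^1(h)=\kappa(h)/m$.

**Step 2.** To obtain $u^{k+1}(h)$, draw one path given $h$ and evaluate $u^k$ along it recursively. Find a maximizing family for $\Lambda(u^k)$ on that path, breaking ties by a fixed rule. Let $y^k(h)=1$ if an interval of the family contains $t$, and $y^k(h)=0$ otherwise. Set
$$u^{k+1}(h)=u^k(h)\Big(1+\frac{y^k(h)-1/\rho}{m}\Big).\tag{6}$$

**Step 3.** Along the observed path, compute
$$\bar u=\frac1K\sum_{k=1}^Ku^k,\qquad U_t=\sum_{r\le t}\bar u_r+\Lambda_t(\bar u).$$
Offload as in part 1 of Lemma 2.

The next lemma shows that the sampled values $\kappa$ are small in total, yet large enough to accommodate a nearly optimal plan. Expectations include the sampling.

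**Lemma 3.** *We have $C_o\,\mathbb E\sum_tu^1_t\le J_T(\mathbf s)$. Moreover, there is a plan $v\le mu^1$, random only through the draws of Step 1, such that*
$$C_o\,\mathbb E\sum_tv_t\le J_T(\mathbf s),\qquad \mathbb E\,\Phi(v)\le(1+\rho/m)J_T(\mathbf s).$$

*Proof:* See Appendix X-C.

**Theorem 4.** *In every environment and from every state $\mathbf s$, this policy has expected cost at most $(1+\varepsilon)J_T(\mathbf s)$. It makes at most $(m+K)T^K$ simulator calls in total, with a number of arithmetic operations per call that is polynomial in $N$, $T$ and $K$.*

*Proof:* See Appendix IX-D.

The exponent $K$ depends only on $\rho/\varepsilon$. It is large, so the theorem is a complexity bound and not a practical implementation.

## VII. Numerical Example

Consider the basic model with $N=T=3$, $p_0=1$, $p_u=0.7$, $\mu=0.6$, $C_o=1$ and $C_p=3$. Direct evaluation of (1) gives the following exact values of $Q(\mathbf s,L)$, with the minima in bold.

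| $\mathbf s$ | $L=0$ | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|---|
| $(0,1,0)$ | **0.640** | 1 | – | – |
| $(0,0,2)$ | **1.112** | 1.256 | 2 | – |
| $(0,1,1)$ | 1.280 | **1.256** | 2 | – |
| $(0,0,3)$ | 2.292 | **2.112** | 2.256 | 3 |

In cumulative counts, every state with $n_1=0$ lies below one of the first two states or above one of the last two. By Theorem 2, these four rows determine the rule on all of $\mathbb Z_+^3$. It is (5) with $\mathcal Z=\{(0,1,1),(0,0,2)\}$.

## VIII. Conclusion

In finitely supported exogenous environments with batch service, the optimal offloading rules are exactly the min–max rules (5). Exact solution is hard already in the independent model, while a relative error $\varepsilon$ is attainable in polynomial time for fixed $\varepsilon$ and $C_p/C_o$. We leave open which sets $\mathcal Z$ occur in the basic model, and whether that model admits a scheme that is also polynomial in $1/\varepsilon$ and $C_p/C_o$.

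## IX. Appendix A: Proofs of Theorems

### A. Proof of Theorem 1

Let $\delta=\Delta(\mathbf x(\mathbf s),\mathbf x(\mathbf s'))$. For $-1\le t<T$, define
$$W_t=\min(U_t^{\mathbf s},\,U_t^{\mathbf s'}+\delta),\qquad W'_t=\max(U_t^{\mathbf s}-\delta,\,U_t^{\mathbf s'}).$$
Both processes are integer and nondecreasing, depend only on the history, and vanish at $t=-1$.

For $a\ge1$, the number $e([a,b])$ does not depend on the initial state. The constraint $U_b-U_{a-1}\ge e([a,b])$ is preserved by adding a constant and by taking pointwise minima and maxima. Hence $W$ and $W'$ satisfy it.

For $a=0$, changing the initial state from $\mathbf s'$ to $\mathbf s$ raises $e([0,b])$ by at most $\delta$. So both $U^{\mathbf s}_b$ and $U^{\mathbf s'}_b+\delta$ satisfy this constraint for $\mathbf s$, and therefore $W_b$ does. Also, $W'_b\ge U_b^{\mathbf s'}$ satisfies it for $\mathbf s'$.

Thus $W$ is feasible for $\mathbf s$, and $W'$ is feasible for $\mathbf s'$. The objective of (3) is linear and $W+W'=U^{\mathbf s}+U^{\mathbf s'}$, so both are optimal. Lemma 2 now gives $U^{\mathbf s}\le W\le U^{\mathbf s'}+\delta$.

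Finally, no task expires at a visit, so $U_0^{\mathbf s}=L^*(\mathbf s)$ when slot 0 is a visit. ∎

### B. Proof of Theorem 2

**(a) implies (b).** Clearly $L^*(\mathbf 0)=0$. Lemma 2 gives $L^*(\mathbf s)\ge n_1$, and Theorem 1 gives monotonicity.

For $\mathbf s\ne\mathbf 0$ we have $Q(\mathbf s,L+1)=C_o+Q(\bar{\mathbf s}_1,L)$. If $L^*(\mathbf s)\ge1$, it follows that $L^*(\bar{\mathbf s}_1)=L^*(\mathbf s)-1$. If $L^*(\mathbf s)=0$, monotonicity gives $L^*(\bar{\mathbf s}_1)=0$.

**(b) implies (c).** By Dickson's lemma, every subset of $\mathbb Z_+^N$ has finitely many minimal elements. Let $\mathbf y^1,\dots,\mathbf y^r$ be those of $\{\mathbf x(\mathbf s):f(\mathbf s)>0\}$. By monotonicity, $f(\mathbf s)=0$ if and only if for every $j$ there is an index $i(j)$ with $x_{i(j)}(\mathbf s)\le y^j_{i(j)}-1$.

Taking the union over all choices of these indices, we write the zero set of $f$ as a finite union of sets $\{\mathbf s:\mathbf x(\mathbf s)\le\mathbf z\}$, where $\mathbf z$ may have infinite entries. Discard the empty sets. At least one set remains, because $f(\mathbf 0)=0$.

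Since $\mathbf x(\mathbf s)$ is nondecreasing, replacing each $z_i$ by $\min_{l\ge i}z_l$ changes none of these sets. After this replacement $z_1=0$, because $\mathbf x(\mathbf a_1)=(1,\dots,1)$ and $f(\mathbf a_1)\ge1$. So the vectors $\mathbf z$ form a set $\mathcal Z$ of staircases.

Adjacency gives $f(\bar{\mathbf s}_L)=(f(\mathbf s)-L)^+$. Hence $f(\mathbf s)$ is the least $L$ such that $\mathbf x(\bar{\mathbf s}_L)\le\mathbf z$ for some $\mathbf z\in\mathcal Z$. This inequality is equivalent to $\Delta(\mathbf x(\mathbf s),\mathbf z)\le L$, which proves (5).

**(c) implies (a).** Put $\tau=1-C_o/C_p$ and $\gamma=\min\{\tau,(1-\tau)/|\mathcal Z|\}$. Draw a random staircase $\boldsymbol\zeta$ as follows. With probability $\tau-\gamma$, take $(0,\infty,\dots,\infty)$. Otherwise take a uniform element of $\mathcal Z$.

Let $T=N$, let there be no arrivals, and let slot 0 be the only visit. For $1\le t<N$ set $D_t=\zeta_{t+1}-\zeta_t$, interpreted as $\infty$ when $\zeta_{t+1}=\infty$.

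Then $e([0,i-1])=x_i(\mathbf s)-\zeta_i$, and $e(I)\le0$ when $0\notin I$. Writing $X=\Delta(\mathbf x(\mathbf s),\boldsymbol\zeta)$, Lemma 1 gives $Q(\mathbf s,L)=C_oL+C_p\mathbb E(X-L)^+$. Therefore
$$Q(\mathbf s,L+1)-Q(\mathbf s,L)=C_p\big(\Pr(X\le L)-\tau\big).$$

If $L<f(\mathbf s)$, no element of $\mathcal Z$ gives $X\le L$, so $\Pr(X\le L)\le\tau-\gamma<\tau$. If $L\ge f(\mathbf s)$, some element of $\mathcal Z$ does, and so does $(0,\infty,\dots,\infty)$. In that case
$$\Pr(X\le L)\ge\tau-\gamma+\frac{1-\tau+\gamma}{|\mathcal Z|}>\tau.$$
Thus $f(\mathbf s)$ is the unique minimizer of $Q(\mathbf s,\cdot)$. ∎

### C. Proof of Theorem 3

**Part 1.** Counting the perfect matchings of a bipartite graph is #P-hard [15]. Take such a graph, with left vertices $i$ and right vertices $j$ both indexed by $\{1,\dots,n\}$. Put
$$H=3n^2,\qquad T=5H,\qquad y_j=2H+jn,\qquad\lambda=n!+1 .$$
Define integer weights $w_0,\dots,w_{T-1}$ by $w_0=1$ and the following three types, with all other weights zero:

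- type A: $w_{y_j-i}=1$ for each edge $(i,j)$;
- type B: $w_{T-y_j}=1$ for each $j$;
- type C: $w_{T-i}=\lambda-\deg(i)$ for each $i$.

These indices are distinct. They lie in $[2H,2H+n^2-1]$, $[3H-n^2,3H-n]$ and $[5H-n,5H-1]$, respectively. Let
$$W=\sum_kw_k,\qquad\eta=\frac1{4W^T},\qquad\Omega=\sum_kw_k\eta^k,\qquad\Pr(k_r=k)=\frac{w_k\eta^k}{\Omega}.$$

*The leading term of $\sigma$.* Suppose that $M=0$. Then $P_t\ge n$ for $n\le t<T$. The case $t=n$ forces $P_t=t$ for all $t\le n$. Hence
$$\sum_rk_r\ \ge\ \sum_r\min(k_r,T-r)=\sum_{t=1}^{T-1}P_t\ \ge\ q:=\sum_{t=1}^{T-1}\min(t,n).$$
Equality holds throughout exactly when all due dates are at most $T$ and $P_t=\min(t,n)$ for all $t$.

Draw an arc from $r$ to $r+k_r$ whenever $k_r>0$. Then $P_t-P_{t-1}$ is the outdegree of $t$ minus its indegree, and every outdegree is at most one. So the lead sequences with $M=0$ and $\sum_rk_r=q$ correspond bijectively to systems of $n$ increasing paths from $1,\dots,n$ to $T$ that are disjoint except at $T$.

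Give an arc of length $k$ the weight $w_k$, and give a system the product of its arc weights. Let $\Gamma$ be the total weight of all systems. Every other sequence with $M=0$ has $\sum_r k_r\ge q+1$, so
$$\Gamma\le\sigma\,\Omega^{T-1}\eta^{-q}\le\Gamma+\eta W^{T-1}\le\Gamma+\tfrac14 .\tag{7}$$
Since $q\ge1$ and $\Omega\ge1$, we also have $\sigma\le\eta W^{T-1}\le\frac14$.

*The value of $\Gamma$.* A path from $i$ has total length $5H-i$. By the ranges above, a path of nonzero weight uses either one arc of type C, or one arc each of types A and B.

In the second case, $(y_j-i')+(T-y_{j'})=T-i$ gives $(j-j')n=i'-i$. Hence $j'=j$ and $i'=i$, and $(i,j)$ is an edge. The middle vertex is $y_j$ if the arc of type A comes first, and $3H-jn+i$ otherwise. The vertices $3H-jn+i$ are distinct for distinct pairs $(i,j)$, and they exceed every $y_{j'}$.

Thus source $i$ can either pass through $y_j$, for a neighbor $j$, or use a route that no other source can meet. The routes of the latter kind have total weight $\deg(i)+(\lambda-\deg(i))=\lambda$. Therefore
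$$\Gamma=\sum_{\text{matchings }\mathcal M}\lambda^{\,n-|\mathcal M|}.$$
Since $\lambda>n!$, the number of perfect matchings is $\Gamma\bmod\lambda$.

*The reduction.* By Proposition 1, the value $L^*(\mathbf s)$ tells us whether $\sigma>\tau$ whenever $|\sigma-\tau|>nTp_u$. So $R$ bisection steps over $\tau\in(0,\frac12)$ locate $\sigma$ within $2^{-R}+nTp_u$. By (7), values of $R$ and $\log(1/p_u)$ that are polynomial in $n$ suffice to determine $\Gamma$. All queries have polynomial length.

**Part 2.** Under ETH, 3-SAT with $v$ variables and $c$ clauses cannot be decided in time $2^{o(v+c)}$ [16].

We first pass to Exact Cover in the standard way. The elements are the variables, the clauses, and the pairs (clause, variable of that clause). Each variable has two sets: its singleton, meaning "true", and the variable together with all its pairs, meaning "false". Each satisfying assignment of a clause has one set, consisting of the clause and its pairs whose variables are assigned true. Exact covers correspond to satisfying assignments, and there are at most $2v+7c$ sets.

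So let $X_1,\dots,X_{n-1}\subseteq\{1,\dots,g\}$ be an Exact Cover instance, with $n\ge2$. It suffices to decide it in polynomial time using values of $J_T$ for test instances with $T=3n$. Define
$$\beta_k=\sum_{i\in X_k}T^i\quad(1\le k<n),\qquad\beta_n=1,\qquad\beta=\sum_{k=1}^n\beta_k+\sum_{i=1}^gT^i,$$
and $\beta_k=0$ for all other $k$. Put
$$A=\beta+T\max_k\beta_k,\qquad\delta=\frac1{10A^2},\qquad\eta=\frac{\delta}{100(2T)^T},\qquad\Pr(k_r=k)=\frac{\eta^{k^2}(1+\delta\beta_k)}{\Omega}.$$
The normalizing constant satisfies $1\le\Omega\le1+2T\eta$.

*Cheapest continuations.* Fix $t$, $j$ and $k_1,\dots,k_t$ with $\sigma_{t,j}>0$. Call $(k_{t+1},\dots,k_{T-1})$ *admissible* if it gives $M<j$. Since $P_b=b-\#\{r:r+k_r\le b\}$, admissibility consists of upper bounds on the number of due dates that are at most $b$, for $n\le b<T$.

Consider an admissible continuation minimizing $\sum_{r>t}k_r^2$. Its due dates are at most $T$, since larger ones can be lowered to $T$. They are also nondecreasing. Indeed, if $k_r\ge k_{r+1}+2$, exchanging the two due dates gives the leads $k_{r+1}+1$ and $k_r-1$, whose sum of squares is smaller. Hence
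$$k_r\le k_{r+1}+1\quad(t<r<T-1),\qquad k_{T-1}\le1\quad(\text{if }t<T-1).\tag{8}$$
The componentwise minimum of two admissible nondecreasing sequences of due dates is admissible. So the minimizer is unique, and we call it the *cheapest continuation*.

For this continuation, let $q=\sum_{r>t}k_r^2\le T^3$ and $S=\sum_{r>t}\beta_{k_r}\le A$. Its product $\prod_{r>t}(1+\delta\beta_{k_r})$ lies in $[1+\delta S,\,1+\delta S+\delta/10]$. The other admissible continuations contribute at most $\eta^{q+1}(2T)^T=\eta^q\delta/100$ to $\sigma_{t,j}$. The normalizing factor lies in $[1-2T^2\eta,1]$. Together these estimates give
$$\big|\sigma_{t,j}\,\eta^{-q}-1-\delta S\big|\le\delta/4 .\tag{9}$$

*Claim: an exact cover exists if and only if some cheapest continuation has $S=\beta$.*

Let $\nu_k$ count the leads equal to $k$ in a cheapest continuation. We have $\sum_k\nu_k<T$ and $n<T$, so no carries occur when $S$ and $\beta$ are summed in base $T$. Thus $S=\beta$ if and only if
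$$\nu_n=1,\qquad\sum_{k:\,i\in X_k}(\nu_k-1)=1\quad(1\le i\le g).\tag{10}$$
If (10) holds, the lead $n$ occurs. By (8), each of the leads $1,\dots,n$ then occurs. So the sets $X_k$ with $\nu_k>1$ form an exact cover.

Conversely, let $\chi_1,\dots,\chi_{n-1}\in\{0,1\}$ indicate an exact cover, and put $\chi_0=n-1-\sum_{k\ge1}\chi_k$. Take $t=n$ and $j=1$. Give the arrival in stage $r\le n$ the due date $n+r+\chi_0+\dots+\chi_{r-1}$. These dates are distinct, and the last one is $T-1$. They leave $n-1$ unused dates $f_1<\dots<f_{n-1}$ in $[n+1,T-1]$.

The event $M=0$ says that at most $b-n$ due dates are at most $b$, for each $b\in[n,T-1]$. The cheapest continuation therefore gives stage $n+i$ the due date $f_i$ for $i<n$, and gives the last $n$ stages the due date $T$.

The lead $f_i-n-i$ is the number of used dates below $f_i$. It equals $k$ for exactly $\chi_k$ indices $i$. The last $n$ leads are $n,n-1,\dots,1$. Hence $\nu_n=1$ and $\nu_k=1+\chi_k$ for $1\le k<n$, so (10) holds. This proves the claim. The history just constructed has positive probability and $M_{n-1}=0<j$, so it contributes to $G$.

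*The reduction.* For $1\le q\le T^3$, let $\tau_q=\eta^q(1+\delta\beta)$ and $d_q=\eta^q\delta/2$. Then
$$G(\tau_q-d_q)-2G(\tau_q)+G(\tau_q+d_q)=\mathbb E\sum_t\sum_{M_{t-1}<j\le n}\big(d_q-|\sigma_{t,j}-\tau_q|\big)^+ .\tag{11}$$
By (9), we have $|\sigma_{t,j}-\tau_q|<d_q$ exactly when $\sigma_{t,j}>0$ and the cheapest continuation has sum of squares $q$ and $S=\beta$. Here different powers of $\eta$ cannot be confused, because $\eta<\frac14$ and their coefficients lie in $[\frac12,2]$. So an exact cover exists if and only if (11) is positive for some $q$.

The quantity (11) is rational, with a known common denominator of polynomial bit length. By part 2 of Proposition 1, three values of $J_T(\mathbf s)$ determine it within $8T^3p_u$, because $\mathbb EM$ cancels. A value of $p_u$ of polynomial bit length therefore decides whether it is positive.

This takes $3T^3$ queries of polynomial length, all with $N=3n=O(v+c)$. An algorithm as in the statement would thus contradict ETH. ∎

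### D. Proof of Theorem 4

Write $J=J_T(\mathbf s)$, and take $v$ from Lemma 3. For the analysis, we may regard all simulator draws as made in advance, independently of the observed path.

Fix $k$ and condition on the draws that determine $v$ and $u^k$. On a given path, let $y_t$ indicate whether $t$ is covered by the maximizing family chosen for $\Lambda(u^k)$. Using the same family for $v$ gives
$$\Lambda(v)\ge\Lambda(u^k)-\sum_ty_t(v_t-u^k_t).$$
At a visit, $y^k(h_t)$ and $y_t$ have the same conditional law given $h_t$, while $u^k_t$ and $v_t$ are determined by $h_t$. With $g^k_t=1/\rho-y^k(h_t)\in[-1,1]$, we obtain
$$\mathbb E[\Phi(u^k)-\Phi(v)]\le C_p\,\mathbb E\sum_{\text{visits }t}g_t^k\,(u_t^k-v_t).\tag{12}$$

Now fix a history ending in a visit, and drop the index $t$. Let $z=u^{K+1}$ be given by (6). Summing (6) over $k$ gives $\sum_kg^ku^k=m(u^1-z)$.

Suppose that $v>0$, so that $u^1>0$. The inequality $\ln(1-a)\ge-a-a^2$ for $|a|\le\frac12$ gives
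$$-\sum_kg^k\le m\ln(z/u^1)+K/m.$$
Since $v\le mu^1$,
$$v\ln(z/u^1)=v\ln(v/u^1)+v\ln(z/v)\le v\ln m+z .$$
Combining these three relations yields
$$\sum_{k=1}^Kg^k(u^k-v)\le m\,(u^1+v\ln m)+Kv/m .$$
This also holds when $v=0$.

Insert this bound into the sum of (12) over $k$. Convexity of $\Phi$ and Lemma 3 give
$$\mathbb E\,\Phi(\bar u)\le\mathbb E\,\Phi(v)+\rho J\Big(\frac{m(1+\ln m)}K+\frac1m\Big)\le\Big(1+\frac{3\rho}m\Big)J\le(1+\varepsilon)J .$$

Given the draws, the value $U_t$ of Step 3 depends only on $h_t$ and is nondecreasing in $t$. By (2),
$$\Lambda_b(\bar u)\ge\Lambda_{a-1}(\bar u)+e([a,b])-\bar u([a,b]),$$
so $U$ is feasible for (3). Its objective value is at most $\Phi(\bar u)$, because $\bar u$ vanishes outside visits and $c_t\le C_p$. Lemma 2 gives the cost bound.

Let $R_k$ bound the number of calls needed to evaluate $u^1,\dots,u^k$ at one history. We may take $R_1=m$ and $R_{k+1}=1+TR_k$, since the history is itself a prefix of the simulated path. The $T$ observed histories thus need at most $(m+K)T^K$ calls. On each path, $\ell_t$ is found by running the buffer without offloading. A maximizing family is found from the recursion
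$$\Lambda_b(u)=\max\Big\{\Lambda_{b-1}(u),\ \max_{0\le a\le b}\big(\Lambda_{a-1}(u)+e([a,b])-u([a,b])\big)\Big\}.$$
Both computations take polynomially many operations. ∎

## X. Appendix B: Proofs of Lemmas

### A. Proof of Lemma 1

Among the tasks whose windows lie in $I$, at most $\sum_{r\in I}(D_r+u_r)$ are processed or offloaded. So at least $e(I)-u(I)$ of them expire. Summing over a disjoint family shows that at least $\Lambda_t(u)$ tasks expire by slot $t$.

For the reverse inequality, let $b\le t$ be the last stage with an expiration. If there is none, there is nothing to prove. Call stage $r$ *full* if all its $D_r+u_r$ removal opportunities are used on tasks with due date at most $b$. Stage $b$ is full, because a task due at $b$ survives both removals. Let $a$ be minimal such that stages $a,\dots,b$ are all full.

If $a>0$, stage $a-1$ is not full. Since the most imminent tasks are removed first, no task due by $b$ remains at its end. Hence, whether or not $a=0$, the tasks that leave during stages $a,\dots,b$ are exactly those whose windows lie in $[a,b]$. Exactly $e([a,b])-u([a,b])$ of them expire.

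Repeating the argument on $[0,a-1]$ produces a disjoint family whose value is the number of expirations. ∎

### B. Proof of Lemma 2

Let $U$ be an integer feasible solution, with increments $u$. Feasibility gives $\Lambda_t(u)=0$. Write $u=u'+u''$, where $u'$ is supported on visits and $u''$ on the other slots.

The *induced policy* offloads according to $u'$. By Lemma 1, it loses $\Lambda_t(u')\le\sum_{r\le t}u''_r$ tasks by slot $t$. So its expected cost is at most the objective value of $U$. Its *count*, meaning the cumulative number of offloaded and expired tasks, is at most $U$.

For real feasible $U$, the process $\lfloor U_t+\theta\rfloor$ is feasible, because every nonvacuous constraint bounds a difference by an integer. Its mean over $\theta$ is $U_t$. This proves part 1.

Conversely, the count of any policy is feasible. Indeed, every task whose window lies in $I$ is processed, is offloaded, or expires during $I$. The objective value of the count is at most the expected cost of the policy, and it is strictly smaller if a task expires at a visit.

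It follows that (3) has value $J_T(\mathbf s)$, that $U^{\mathbf s}$ is optimal, and that an optimal policy has no expiration at a visit.

Finally, let $U$ be any integer optimal solution. The pointwise minimum $W$ and the pointwise maximum of $U$ and $U^{\mathbf s}$ are feasible, and their sum is $U+U^{\mathbf s}$. So $W$ is optimal. Its induced policy $\pi$ is therefore optimal, with count at most $W\le U^{\mathbf s}$.

Suppose that $\pi$ and $\pi^*$ differ on some path. At the first difference, they have the same state and the same previous count. Both choose minimizers in (1), and neither lets a task expire in that slot. Since $\pi^*$ chooses the smallest minimizer, the count of $\pi$ then exceeds $U^{\mathbf s}$, a contradiction. Hence the count of $\pi$ equals $U^{\mathbf s}$, and $U^{\mathbf s}\le W\le U$. ∎

### C. Proof of Lemma 3

Let $u^*$ be the plan formed by the decisions of $\pi^*$. By Lemma 1, $\Phi(u^*)=J_T(\mathbf s)$. On every path,
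$$\sum_{\text{visits }t}\ell_t\le\Lambda(0)\le\Lambda(u^*)+\sum_tu^*_t .$$
A maximum of $m$ nonnegative samples is at most their sum. So $\mathbb E\sum_tu^1_t\le\mathbb E\sum_t\ell_t\le J_T(\mathbf s)/C_o$, which is the first assertion.

**Postponing one unit.** Fix a path, an integer vector $u\ge0$, and a visit $t$ with $u_t>\ell_t$. Obtain $u'$ by moving one unit from $t$ to $t^+$, or by deleting it if $t^+=T$. We claim that $\Lambda(u')\le\Lambda(u)$.

Let $\hat u$ agree with $u$ before $t$ and vanish from $t$ on. The state under $\hat u$ is always componentwise at most the state under no offloading. This is because offloading only removes tasks, while shifting, common arrivals and the map $\mathbf s\mapsto\bar{\mathbf s}_1$ preserve the componentwise order. By Lemma 1,
$$\Lambda_b(\hat u)\le\Lambda_{t-1}(\hat u)+\ell_t\qquad(t\le b<t^+).$$

Take a maximizing family for $\Lambda(u')$, and suppose that it contains $[a,b]$ with $a\le t\le b<t^+$. This interval and those before it have total value at most
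$$\Lambda_b(\hat u)-u'_t\le\Lambda_{t-1}(\hat u)=\Lambda_{t-1}(u').$$
They can therefore be replaced by a family inside $[0,t-1]$. So some maximizing family contains no such interval. All its intervals satisfy $u'(I)\ge u(I)$, and the claim follows.

**Construction of $v$.** Set $B_t=u^*_t$ at the first visit. For successive visits, define
$$B_{t^+}=u^*_{t^+}+\big(B_t-\max(\kappa_t,\ell_t)\big)^+,$$
$$v_t=\min(B_t,\kappa_t),\qquad\tilde v_t=\min\big(B_t,\max(\kappa_t,\ell_t)\big).$$
Both $v$ and $\tilde v$ vanish outside visits.

The value $B_t$ depends only on $h_t$ and on the Step 1 draws at earlier histories. So $v$ is a plan with $v\le\kappa=mu^1$. The vector $\tilde v$ is obtained from $u^*$ by postponements as above. Hence
$$\sum_tv_t\le\sum_tu^*_t,\qquad\Lambda(v)\le\Lambda(\tilde v)+\sum_t(\tilde v_t-v_t)\le\Lambda(u^*)+\sum_t(\tilde v_t-v_t).\tag{13}$$

Condition on a history $h_t$ ending in a visit and on the draws at earlier histories. Then $B_t$ is fixed, and $\ell_t$ and its $m$ simulated copies are independent and identically distributed. Let $Y_0,Y_1,\dots,Y_m$ be their respective minima with $B_t$. Then
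$$\tilde v_t-v_t=\Big(Y_0-\max_{j\ne0}Y_j\Big)^+,\qquad\sum_{i=0}^m\Big(Y_i-\max_{j\ne i}Y_j\Big)^+\le\max_iY_i=\tilde v_t .$$
By symmetry, $(m+1)\,\mathbb E(\tilde v_t-v_t)\le\mathbb E\tilde v_t$, that is, $\mathbb E(\tilde v_t-v_t)\le\mathbb Ev_t/m$.

Together with (13), this gives $C_o\mathbb E\sum_tv_t\le J_T(\mathbf s)$ and
$$\mathbb E\,\Phi(v)\le J_T(\mathbf s)+\frac{C_p}m\,\mathbb E\sum_tv_t\le(1+\rho/m)J_T(\mathbf s).$$
∎

## XI. Appendix C: Proof of Proposition 1

In a test instance, every stage $r\ge1$ has one arrival and capacity one. So $e(I)\le0$ when $0\notin I$, while
$$e([0,b])=n\,\mathbf 1_{\{b\ge n\}}-P_b.$$
By Lemma 1, exactly $M$ tasks expire if nothing is offloaded. If up to $L$ tasks are offloaded in slot $t$ and none in other slots, then $\max(M_{t-1},M-L)$ tasks expire.

**Part 1.** Let $F(L)=(1-\tau)L+\mathbb E(M-L)^+$. Never offloading after slot 0 shows that $Q(\mathbf s,L)\le F(L)$. With probability at least $1-Tp_u$, independently of the leads, there is no later visit. Since $M\le n$, this gives $Q(\mathbf s,L)\ge F(L)-nTp_u$.

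The function $F$ is convex, and $F(1)-F(0)=\sigma-\tau$. If $\sigma>\tau+nTp_u$, then $Q(\mathbf s,L)>Q(\mathbf s,0)$ for all $L\ge1$. If $\sigma<\tau-nTp_u$, then $Q(\mathbf s,1)<Q(\mathbf s,0)$.

**Part 2.** Suppose that $t$ is the only visit. Given $k_1,\dots,k_t$, offloading $L$ tasks saves, in expectation,
$$\mathbb E\big[\min(L,M-M_{t-1})\,\big|\,k_1,\dots,k_t\big]-(1-\tau)L=\sum_{j=M_{t-1}+1}^{M_{t-1}+L}(\tau-\sigma_{t,j}).$$
The numbers $\sigma_{t,j}$ are nondecreasing in $j$ and equal 1 for $j>n$. So the largest saving is $\sum_{M_{t-1}<j\le n}(\tau-\sigma_{t,j})^+$. It is attained by a feasible $L$, because raising $L$ beyond the buffer content only adds cost.

One policy attains this saving for every $t$: it uses a maximizing $L$ at the first visit and offloads nothing afterwards. Hence the largest expected saving on the event of at most one visit is $p_u(1-p_u)^{T-1}G(\tau)$. Since $G(\tau)\le T^2$, this differs from $p_uG(\tau)$ by at most $T^3p_u^2$.

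Two or more visits occur with probability at most $T^2p_u^2/2$. Both $M$ and the cost of any policy lie in $[0,2T]$. This event therefore contributes a further error of at most $T^3p_u^2$. ∎
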